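\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{propo}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\cyl}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{One universal machine for many input measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sterkenburg proved that every a priori semimeasure is the transformation of any given continuous computable measure by a universal monotone machine, chosen to suit that measure. We ask which families of measures can be transformed into the same a priori semimeasure by a \emph{single} machine that is universal by adjunction. Every finite family of continuous computable measures can, although the machine is in general not computable from the measures. For two classical infinite families we find the exact limit. A set of coins with computable biases $p\in(0,1)$ admits such a machine if and only if the Kolmogorov complexity of $p$ is $O\big(\log\frac{1}{p(1-p)}\big)$ on the set. The members of Carnap's continuum given by a computable sequence of distinct parameters $\alpha_n>0$ admit one if and only if $\sum_n\alpha_n<\infty$.
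\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The a priori semimeasure of Solomonoff \cite{Sol64} and Levin \cite{ZL70} is the output distribution $\lambda_U$ of a universal monotone machine $U$ whose input is drawn from the uniform measure $\lambda$. The definition has two ingredients, a machine and a measure. Wood, Sunehag and Hutter \cite{WSH13} determined what is obtained by varying the machine: the class $\mathcal A$ of all $\lambda_U$ consists of the universal mixtures.

Sterkenburg \cite{Ste17} showed that varying the measure changes nothing. For each continuous computable $\mu$, the transformations $\mu_U$ by compatible universal machines again make up $\mathcal A$; see also the recent account \cite[Theorem 5]{Ste26}. He concluded that the role of the fair coin in algorithmic probability is incidental. Grau-Moya et al.\ \cite[Theorem 9]{GM24} independently proved one of the two inclusions for measures of full support, in order to justify training predictors on nonuniformly sampled programs.

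In these results the machine is replaced together with the measure. Can the quantifiers be exchanged, so that the machine stays fixed while the measure varies? Call a family $\mathcal F$ of measures \emph{substitutable} if for every $\xi\in\mathcal A$ there is one universal machine $U$ with
$$\mu_U=\lambda_U=\xi\qquad\text{for all }\mu\in\mathcal F.$$
As in \cite{WSH13,Ste17}, ``universal'' means universal by adjunction. We prove the following.
\begin{enumerate}
\item Every finite family of continuous computable measures is substitutable. Given $n$ such measures one can effectively list $n$ machines, one of which is universal and transforms them all into a fixed $\xi\in\mathcal A$. A list of $n-1$ machines does not suffice (Theorem \ref{thrm:finite}).
\item A set of Bernoulli measures with computable biases $p\in(0,1)$ is substitutable if and only if $K(p)=O\big(\log\frac1{p(1-p)}\big)$ on the set (Theorem \ref{thrm:coins}). So one machine can serve the biases $1/n$, but not the biases $1/\log n$.
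\item Let $\gamma_\alpha$ be the member of Carnap's continuum of inductive methods \cite{Car52} that mixes the coins by the prior $\mathrm{Beta}(\alpha,\alpha)$. For a computable sequence of distinct $\alpha_n>0$, the family $\{\gamma_{\alpha_n}\}_n$ is substitutable if and only if $\sum_n\alpha_n<\infty$ (Theorem \ref{thrm:carnap}). So one machine can serve the parameters $1/n^2$, but not the parameters $1/n$.
\end{enumerate}
The thresholds in (2) and (3) are the main results. Beyond them, no universal machine gives the members of the family any common transformation at all.

Several classical ideas enter the proofs. The first result uses an effective form of the exact division of atomless measures due to Lyapunov \cite{Lya40} and Dvoretzky, Wald and Wolfowitz \cite{DWW51}, with a rank serving as finite advice in the manner of \cite{Zie12}. The constructions for the other two build on von Neumann's extraction of fair bits \cite{vN51} and the Bernoulli factory of Keane and O'Brien \cite{KO94}. The summability condition in the third comes from M\"untz's theorem, in the form that allows small exponents \cite{BE96}.

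The theorems are proved in Section \ref{sec:main}. The rest of this section fixes notation (Subsection \ref{subsec:nota}), records two facts about universal machines (Subsection \ref{subsec:univ}), and shows how to generate semimeasures from a coin of unknown bias (Subsection \ref{subsec:factory}).

\subsection{Notions and notation}\label{subsec:nota}

\subsubsection*{Strings and semimeasures}
We use the notation of \cite{Ste17}, and refer to \cite{DH10} for background. Thus $\B=\{0,1\}$, the empty string is $\epsilon$, the prefix order is $\preccurlyeq$, and $\cyl\sigma$ is the set of infinite extensions of $\sigma$. We write $\mu(\sigma)$ for $\mu(\cyl\sigma)$, and $\#_b\sigma$ for the number of bits $b$ in $\sigma$. A \emph{measure} is a Borel probability measure on $\B^\omega$, and it is \emph{continuous} if it has no atoms. The symbol $\log$ denotes the binary logarithm.

A function $\nu:\B^*\to[0,\infty)$ is \emph{superadditive} if $\nu(\sigma)\geq\nu(\sigma0)+\nu(\sigma1)$ for all $\sigma$. It is a \emph{semimeasure} if moreover $\nu(\epsilon)\le1$. The class of (lower) semicomputable semimeasures is $\mathcal M$.

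\subsubsection*{Machines}
A \emph{monotone machine} is a c.e.\ set $M$ of pairs of strings in which pairs with comparable first components have comparable second components. For $X\in\B^\omega$, write $M(X)\succcurlyeq\sigma$ if $(\rho,\sigma')\in M$ for some $\rho\prec X$ and $\sigma'\succcurlyeq\sigma$. This determines the output $M(X)$, which is a finite or infinite string, or else $\bot$ (no output). For any measure $\mu$, put
$$\mu_M(\sigma):=\mu\{X:M(X)\succcurlyeq\sigma\}.$$
This semimeasure depends linearly on $\mu$, and lies in $\mathcal M$ if $\mu$ is computable. By Levin's theorem \cite[Theorem 3.2]{ZL70}, from an index of $\nu\in\mathcal M$ one can compute a machine $M$ with $\lambda_M=\nu$.

We specify machines by describing their outputs. Such a description is legitimate whenever the sets $\{X:M(X)\succcurlyeq\sigma\}$ are effectively open, uniformly in $\sigma$.

\begin{defn}
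A machine $M$ is \emph{invariant} on a family $\mathcal F$ of measures if $\mu_M$ is the same for all $\mu\in\mathcal F$.
\end{defn}

\subsection{Universal machines}\label{subsec:univ}
A machine is \emph{universal} if it has the form $\{(\rho_e\rho,\sigma):e\in\mathbb N,\ (\rho,\sigma)\in M_e\}$, where $\{M_e\}_e$ is a computable enumeration of all monotone machines and the \emph{codes} $\rho_e$ form a computable prefix-free sequence without repetitions.\footnote{In \cite{Ste17}, a universal machine is called compatible with $\mu$ if all its codes have positive $\mu$-measure. This is automatic for measures of full support, such as those of Subsections \ref{subsec:coins} and \ref{subsec:carnap}. We do not require it in Theorem \ref{thrm:finite}, since measures with disjoint supports have no compatible machine in common.} We fix one universal machine $V$, built from a standard enumeration $\{V_e\}_e$ with the codes $1^e0$.

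\begin{lmm}\label{lmm:absorb}
Fix $\xi\in\mathcal A$. Then $\xi(\epsilon)<1$, and from an index of $\nu\in\mathcal M$ one can compute $c\in\mathbb N$ and an index of $\xi-2^{-c}\nu$ as an element of $\mathcal M$.
\end{lmm}
\begin{proof}
We have $\xi=\sum_e2^{-|\rho_e|}\lambda_{M_e}$. One of the $M_e$ is empty, which gives the first claim. Another is $V$, and we expand its term by $\lambda_V=\sum_e2^{-e-1}\lambda_{V_e}$. By Levin's theorem we can compute $e$ with $\lambda_{V_e}=\nu$. Delete that term.
\end{proof}

\begin{lmm}\label{lmm:graft}
From a machine $N$, a universal machine $W$ and a string $\rho$, one effectively obtains a universal machine $U$ with $U(\rho X)=W(X)$ for all $X$, and $U(X)=N(X)$ for $X\notin\cyl\rho$.
\end{lmm}
\begin{proof}
Prefix $\rho$ to the codes of $W$. Add each other string $\tau$ of length $|\rho|$ as a code for the machine $X\mapsto N(\tau X)$.
\end{proof}

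In particular, if $N(\rho X)=W(X)$ for all $X$, then $N$ has the same outputs as a universal machine.

\subsection{Semimeasures from an unknown coin}\label{subsec:factory}

\subsubsection*{Bernoulli factories}
Let $\beta_p(\sigma):=p^{\#_1\sigma}(1-p)^{\#_0\sigma}$, and suppose that the input is drawn from $\beta_p$ with $0<p<1$. A machine obtains fair bits by von Neumann's rule: read pairs, turn $01$ into $0$ and $10$ into $1$, and discard the others. The next lemma is an effective case of the theorem of Keane and O'Brien \cite{KO94}, proved by their method.

\begin{lmm}\label{lmm:KO}
From an index of a computable function $f:[0,1]\to(0,1)$ one effectively obtains an algorithm that, for every $p\in(0,1)$, halts $\beta_p$-almost surely and accepts with probability $f(p)$.
\end{lmm}
\begin{proof}
Let $f_0:=f$. Given $f_j:[0,1]\to(0,1)$, search for a polynomial $g_j(p)=\sum_{i\le d}b_i\binom di p^i(1-p)^{d-i}$, with dyadic rationals $b_i\in[0,1]$, such that $f_{j+1}:=2f_j-g_j$ maps $[0,1]$ into $(0,1)$. One exists by Bernstein's approximation theorem, and the condition is c.e.\ by compactness. Then $f=\sum_j2^{-j-1}g_j$. Use fair bits to select $j$ with probability $2^{-j-1}$. With $d$ and the $b_i$ belonging to $g_j$, count the number $i$ of ones in $d$ fresh input bits, and accept with probability $b_i$.
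\end{proof}

\subsubsection*{Semicomputable families}
We need to simulate a whole semimeasure that depends on $p$.

\begin{defn}
Superadditive functions $\nu^p$, $p\in[0,1]$, form a \emph{semicomputable family} if $\sup_p\nu^p(\epsilon)<\infty$ and $\nu^p(\sigma)=\sup_sa_s^p(\sigma)$, where the functions $p\mapsto a_s^p(\sigma)$ are computable on $[0,1]$, uniformly in $s$ and $\sigma$.
\end{defn}

We may take $a_s^p$ nonnegative and nondecreasing in $s$. Such families are closed under addition, and under multiplication by nonnegative computable functions of $p$.

For $a:\B^*\to\mathbb R$, let $\langle a\rangle(\sigma)$ be the supremum of $\sum_{\tau\in A}a(\tau)$ over the finite, possibly empty, prefix-free sets $A$ of extensions of $\sigma$. When finite, $\langle a\rangle$ is the least superadditive function above $a$. Restricting $A$ to strings of length less than $s$ gives a superadditive function $\langle a\rangle_s$.

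\begin{propo}\label{propo:factory}
If $\nu^p$ is a semicomputable family with $\nu^p(\epsilon)\le\frac12$ for all $p$, then there is a machine $N$ such that $(\beta_p)_N=\nu^p+\frac12\lambda$ for all $p\in(0,1)$.
\end{propo}
\begin{proof}\renewcommand{\qedsymbol}{}
Suppressing $p$ from the notation, put
$$u_s(\sigma):=\langle a_s^p\rangle_s(\sigma)+\tfrac12\max\{2^{-|\sigma|}-2^{-s},0\}.$$
This is a computable function of $p$. It vanishes when $|\sigma|\ge s$, and increases with $s$ to $\nu^p(\sigma)+\frac12\lambda(\sigma)$. Because of its second term, for all $p\in[0,1]$ and $|\sigma|<s$ we have
\begin{equation}\label{eq:strict}
u_s(\sigma)>u_{s-1}(\sigma),\qquad u_s(\sigma)>u_s(\sigma0)+u_s(\sigma1),\qquad u_s(\epsilon)<1.
\end{equation}
\end{proof}
\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
The machine starts with output $\bot$, which we regard as the predecessor of $\epsilon$. At stage $s\ge1$ it treats the strings $\sigma$ of length less than $s$, in length-lexicographic order. If its current output is exactly the predecessor of $\sigma$, it extends the output to $\sigma$ with probability $(u_s(\sigma)-u_{s-1}(\sigma))/r$, where
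$$r:=\begin{cases}
1-u_{s-1}(\epsilon)&\text{if }\sigma=\epsilon,\\
u_s(\tau)-u_{s-1}(\tau0)-u_{s-1}(\tau1)&\text{if }\sigma=\tau0,\\
u_s(\tau)-u_s(\tau0)-u_{s-1}(\tau1)&\text{if }\sigma=\tau1.
\end{cases}$$
By \eqref{eq:strict} this probability is a computable function from $[0,1]$ to $(0,1)$. So Lemma \ref{lmm:KO}, applied to fresh input bits, makes the decision.
\end{proof}
\begin{proof}[Verification]
Treating $\sigma$ affects the event that the output extends $\sigma'$ only for $\sigma'=\sigma$. It follows by induction that, when $\sigma$ comes up at stage $s$, the output is its predecessor with probability $r$, and that the treatment raises the probability of extending $\sigma$ from $u_{s-1}(\sigma)$ to $u_s(\sigma)$. Almost surely every stage is completed. Hence $(\beta_p)_N(\sigma)=\lim_su_s(\sigma)$.
\end{proof}

\section{Invariant universal machines}\label{sec:main}
After some prefix, a universal machine has to run $V$ on the raw input, and what it then produces depends on the input measure. To be invariant, it must cancel this dependence exactly on its other inputs. We show that this is always possible for finite families (Subsection \ref{subsec:finite}), and determine when it is possible for coins (Subsection \ref{subsec:coins}) and for Carnap's continuum (Subsection \ref{subsec:carnap}).

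\subsection{Finite families}\label{subsec:finite}

\begin{thrm}\label{thrm:finite}
Every finite family of continuous computable measures is substitutable. More precisely, fix $\xi\in\mathcal A$.
\begin{enumerate}
\item There is an algorithm that, given indices of continuous computable measures $\mu_1,\dots,\mu_n$, lists $n$ machines, one of which is a universal $U$ with $(\mu_i)_U=\xi$ for all $i$.
\item For no $n\ge2$ is there an algorithm that, given such indices, lists $n-1$ machines, one of which is universal and invariant on $\{\mu_1,\dots,\mu_n\}$.
\end{enumerate}
\end{thrm}

The first assertion follows from (1) by adding $\lambda$ to the family.

\subsubsection*{Common fair bits}
Write $\vec\mu=(\mu_1,\dots,\mu_n)$, and give $\mathbb R^n$ the maximum norm. A \emph{frame} is a list of disjoint clopen sets $C_1,\dots,C_n$ such that the vectors $\vec\mu(C_j)$ form a basis of $\mathbb R^n$. An open set is \emph{full} if it includes the members of some frame. For effectively open sets, fullness is a c.e.\ property.

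Any open set $C$ can be \emph{split approximately} in given proportions $a_1,\dots,a_r\ge0$ with sum $1$. That is, there are disjoint clopen $E_1,\dots,E_r\subseteq C$, covering $C$ if $C$ is clopen, with $\vec\mu(E_l)$ as close as desired to $a_l\vec\mu(C)$. To see this, approximate $C$ from within by a clopen set, and use continuity to cut that set into cylinders of measure at most $\delta$ under every $\mu_i$. Assign each cylinder independently to $E_l$ with probability $a_l$. Each $\mu_i(E_l)$ has variance at most $\delta$, so Chebyshev's inequality gives the claim.

\begin{lmm}\label{lmm:halve}
Given a full effectively open set $A$ and an index of the computable vector $\vec\mu(A)$, one can effectively find disjoint full effectively open sets $A_0,A_1\subseteq A$ with $\vec\mu(A_0)=\vec\mu(A_1)=\frac12\vec\mu(A)$.
\end{lmm}
\begin{proof}\renewcommand{\qedsymbol}{}
Call a pair $(P,Q)$ of disjoint clopen subsets of $A$ \emph{good} if its \emph{remainder} $A\setminus(P\cup Q)$ includes a frame $C_1,\dots,C_n$ such that
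\begin{equation}\label{eq:good}
\vec\mu(P)-\vec\mu(Q)=\sum_{j=1}^nt_j\vec\mu(C_j)\qquad\text{with all }|t_j|<1.
\end{equation}
Goodness is a c.e.\ property, and $(P_0,Q_0):=(\emptyset,\emptyset)$ is good.
\end{proof}
\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
At stage $s\ge1$, search for a good pair of full sets $P_s\supseteq P_{s-1}$ and $Q_s\supseteq Q_{s-1}$ whose remainder $R_s$ has $\|\vec\mu(R_s)\|<2^{-s}$. Let $A_0:=\bigcup_sP_s$ and $A_1:=\bigcup_sQ_s$.
\end{proof}
\begin{proof}[Verification]
We check that each search ends. Let $C_j$ and $t_j$ witness \eqref{eq:good} for the previous pair, whose remainder is $R$. Put $C_0:=R\setminus\bigcup_{j\ge1}C_j$ and $t_0:=0$. Choose $\eta>0$ smaller than $2^{-s}$ and than every $1-|t_j|$. For $0\le j\le n$, split $C_j$ approximately in the proportions
$$\frac{1-\eta-t_j}2,\qquad\frac{1-\eta+t_j}2,\qquad\eta.$$
Add the first parts to $P_{s-1}$ and the second parts to $Q_{s-1}$, and let the splitting errors tend to $0$. All proportions are positive, so the first, second and third parts of $C_1,\dots,C_n$ eventually form three frames. The difference of the measures of the new pair tends to $0$, and so do its coordinates in the third frame. The measure of the new remainder tends to $\eta\vec\mu(R)$. For small errors, then, the new pair is as required.

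By \eqref{eq:good} we have $\|\vec\mu(P_s)-\vec\mu(Q_s)\|\le\|\vec\mu(R_s)\|<2^{-s}$. The lemma follows.
\end{proof}

\begin{cor}\label{cor:common}
Given a full clopen set $A$ and an index of $\nu\in\mathcal M$, one can effectively find a machine $N$, with no output outside $A$, such that $(\mu_i)_N=\mu_i(A)\nu$ for all $i$.
\end{cor}
\begin{proof}
Iterating the lemma gives a tree of sets $A_\rho$ with $A_\epsilon=A$ and $\vec\mu(A_\rho)=2^{-|\rho|}\vec\mu(A)$. Take $M$ with $\lambda_M=\nu$, and let $N$ output $\sigma$ on $A_\rho$ whenever $(\rho,\sigma)\in M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:finite}]
(1) Suppose first that the $\mu_i$ are linearly independent. Then the vectors $\vec\mu(\tau)$, for the strings $\tau$ of some length, span $\mathbb R^n$, so a frame exists. Let $C_0$ be the complement of its union. The coordinates of $\vec\mu(C_0)$ in this frame are not all $-1$, because $\vec\mu(\B^\omega)\neq0$. So we can merge $C_0$ with one member and obtain a frame that partitions $\B^\omega$. Split its members approximately according to the rows of an invertible stochastic matrix with positive entries, and let $D_j$ be the union of the $j$-th parts. For small errors, $D_1,\dots,D_n$ is a frame that partitions $\B^\omega$ into \emph{full} sets. Such a frame can be found by search. The matrix $G:=(\mu_i(D_j))_{i,j}$ is invertible, and the rows of both $G$ and $G^{-1}$ sum to $1$.

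For $m\ge1$, use continuity to find a string $\tau_m$ with $\sum_i\mu_i(\tau_m)<4^{-m}$. Put
$$\theta_i^m(\sigma):=\mu_i\{\tau_mX:V(X)\succcurlyeq\sigma\}.$$
Then $\sum_m2^m\sum_i\theta_i^m\in\mathcal M$. Lemma \ref{lmm:absorb} provides $c$ such that for every $m$ we effectively have a decomposition
$$\xi=\pi_m+2^{m-c}\sum_i\theta_i^m,\qquad\pi_m\in\mathcal M.$$

Let $D_j^m:=D_j\setminus\cyl{\tau_m}$. For large $m$ these sets are full, and the matrix $(\mu_i(D_j^m))_{i,j}$ has an inverse $H$. Let $h_j:=\sum_iH_{ji}$, and define
$$\nu_j:=\sum_iH_{ji}(\xi-\theta_i^m)=h_j\pi_m+\sum_i(2^{m-c}h_j-H_{ji})\theta_i^m.$$
As $m\to\infty$ we have $H\to G^{-1}$ and $h_j\to1$. Fix a rational $q$ with $\xi(\epsilon)<q<1$. By search we find an $m$ for which, in addition, all coefficients on the right are positive and $h_jq+4^{-m}\max_i|H_{ji}|<1$ for all $j$. The last expression bounds $\nu_j(\epsilon)$, so each $\nu_j$ belongs to $\mathcal M$.

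Apply Corollary \ref{cor:common} to each pair $D_j^m,\nu_j$, take the union of the resulting machines, and place $V$ behind the prefix $\tau_m$ by Lemma \ref{lmm:graft}. This gives a universal $U$ with
$$(\mu_i)_U=\theta_i^m+\sum_j\mu_i(D_j^m)\nu_j=\theta_i^m+(\xi-\theta_i^m)=\xi.$$

In the general case, let the $r$-th listed machine ($1\le r\le n$) search for $r$ linearly independent measures among the $\mu_i$, and then follow the construction for these. Take $r$ to be the dimension of the span of the $\mu_i$. Each $\mu_i$ is then a linear combination of the measures found, with coefficients summing to $1$. So it too is transformed into $\xi$.

(2) Suppose there is such an algorithm. By the Recursion Theorem we may use the indices of $\mu_1,\dots,\mu_n$ in defining these measures. Let $\mu_n:=\lambda$. For $j<n$, run the algorithm, and enumerate its $j$-th machine $N_j$ until a pair $(\rho,\sigma)$ with $\sigma\succcurlyeq0$ appears. If this never happens, let $\mu_j:=\lambda$. If it takes $s\ge1$ steps in all, let
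$$\mu_j:=(1-2^{-s})\lambda+2^{-s}\,2^{|\rho|}\lambda(\,\cdot\cap\cyl\rho).$$
Running $s$ steps determines $\mu_j$ to within $2^{-s}$. So in every case we have defined continuous computable measures, and the algorithm halts on their indices. If $N_j$ is universal, then a pair does appear, and $\lambda_{N_j}(0)<1$. Hence
$$(\mu_j)_{N_j}(0)=(1-2^{-s})\lambda_{N_j}(0)+2^{-s}>\lambda_{N_j}(0),$$
and $N_j$ is not invariant.
\end{proof}

\subsection{Coins}\label{subsec:coins}
From now on we write
$$w(p):=p(1-p).$$
An \emph{index} of a real $p$ is an index $e$ of a total computable $\varphi_e:\mathbb N\to\mathbb Q$ with $|\varphi_e(j)-p|\le2^{-j}$ for all $j$. Let $K(p)$ be the least prefix-free complexity $K(e)$ of an index of $p$.

\begin{thrm}\label{thrm:coins}
For any set $S$ of computable reals in $(0,1)$, the following are equivalent.
\begin{enumerate}
\item The family $\{\beta_p\}_{p\in S}$ is substitutable.
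\item Some universal machine is invariant on $\{\beta_p\}_{p\in S}$.
\item There is $k\in\mathbb N$ such that $K(p)\le k\log(1/w(p))$ for all $p\in S$.
\end{enumerate}
\end{thrm}

No effectivity is assumed of the set $S$ itself. The positive direction rests on a criterion that we will use again in the next subsection. A \emph{coin mixture} is a measure $\int\beta_p\,m(dp)$, whose \emph{prior} $m$ is a probability distribution on the open interval $(0,1)$. The prior of $\lambda$ is the point mass at $\frac12$.

\begin{propo}\label{propo:crit}
Let $\mathcal F$ be a family of coin mixtures. Suppose there are an integer $k\ge1$ and a semicomputable family $\nu^p$ such that
\begin{equation}\label{eq:crit}
\int\big(w(p)^k\beta_p+\nu^p\big)\,m(dp)
\end{equation}
is the same function on $\B^*$ for the priors $m$ of all members of $\mathcal F\cup\{\lambda\}$. Then $\mathcal F$ is substitutable.
\end{propo}
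\begin{proof}
We first build an invariant machine that copies its input after some prefix. Choose a rational $\delta\in(0,\frac18]$ with $\delta\nu^p(\epsilon)\le\frac18$ for all $p$, and an integer $l$ with $4^{k-l}\le\delta$. Since $w\le\frac14$, we have $w^l\le\delta w^k$. So
$$\tilde\nu^p:=\frac{\delta\nu^p+(\delta w^k-w^l)\beta_p+\frac12w^l\lambda}{1-w^l}$$
is a semicomputable family, with $\tilde\nu^p(\epsilon)\le\frac12$. Let $N$ be the machine that Proposition \ref{propo:factory} gives for it. Let $F$ read $2l$ bits, copy the remaining input if these bits are $(01)^l$, and run $N$ on the remaining input otherwise. For $0<p<1$,
$$(\beta_p)_F=w^l\beta_p+(1-w^l)\big(\tilde\nu^p+\tfrac12\lambda\big)=\delta(w^k\beta_p+\nu^p)+\tfrac12\lambda.$$
Integrating, we see that $F$ is invariant on $\mathcal F\cup\{\lambda\}$.

Next let $W$ feed the output of $F$ to $V$. Then $\mu_W(\sigma)$ is the sum of $\mu_F(\rho)$ over the minimal $\rho$ such that $(\rho,\sigma')\in V$ for some $\sigma'\succcurlyeq\sigma$. So $W$ is invariant as well, with common value $\lambda_W$. Since $W((01)^lX)=V(X)$, Lemma \ref{lmm:graft} lets us take $W$ to be universal.

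Finally, let $\xi\in\mathcal A$. By Lemma \ref{lmm:absorb}, for large $c$ the function
$$\pi:=\frac{\xi-2^{-c}\lambda_W}{1-2^{-c}}$$
belongs to $\mathcal M$. Let $U$ extract $c$ fair bits by von Neumann's rule. If they are all $0$, it runs $W$ on the unread input. Otherwise it generates $\pi$ from further fair bits, by Levin's theorem. For every $\mu\in\mathcal F\cup\{\lambda\}$ we get
$$\mu_U=2^{-c}\mu_W+(1-2^{-c})\pi=\xi.$$
Since $U((01)^cX)=W(X)$, we may again take $U$ to be universal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:coins}]
That (1) implies (2) is immediate.

(3)$\Rightarrow$(1). Enlarging $k$, we may assume that $\frac12\in S$ and $k\geq1$. For each $e$, start with the interval $[0,1]$ and intersect it with the intervals $[\varphi_e(j)-2^{-j},\varphi_e(j)+2^{-j}]$ as they are computed, skipping any that would leave it empty. While the current interval is $[a,b]$, take the semimeasure $\sigma\mapsto a^{\#_1\sigma}(1-b)^{\#_0\sigma}$ as an approximation. These approximations increase to some $\pi_e\in\mathcal M$, and $\pi_e=\beta_p$ if $e$ is an index of $p$. Hence $\kappa:=\sum_e2^{-K(e)}\pi_e\in\mathcal M$ satisfies
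$$\kappa\ge2^{-K(p)}\beta_p\ge w(p)^k\beta_p\qquad\text{for }p\in S.$$

For all $p\in[0,1]$ put $\nu^p:=\langle\kappa-w(p)^k\beta_p\rangle$. This is a semicomputable family: it is bounded by $\kappa$, and it is the supremum of the functions $\langle\kappa_s-w(p)^k\beta_p\rangle_s$, where the $\kappa_s$ approximate $\kappa$ from below. For $p\in S$, the function $\kappa-w(p)^k\beta_p$ is nonnegative, and it is superadditive because $\beta_p$ is a measure. So it equals $\nu^p$. Thus \eqref{eq:crit} equals $\kappa$ for the point mass at any $p\in S$, and Proposition \ref{propo:crit} applies.

(2)$\Rightarrow$(3). We use a quantitative form of the argument of de Leeuw, Moore, Shannon and Shapiro \cite{LMSS56}. Let $U$ be universal and invariant, with common value $\xi$. We may assume $S\ne\emptyset$, so that $\xi\in\mathcal M$.

For $j\ge1$, let $J_j$ be the closed interval of radius $2^{-j}$ around the frequency of ones in the first $8^j$ input bits. By Chebyshev's inequality, $p\notin J_j$ has $\beta_p$-probability at most $2^{-j}/4$. So $p$ lies in every $J_j$ with probability at least $\frac34$. For $b\in\B$, let $\phi_b(p):=p/2+b/3$. Let the machine $E_b$ output $\sigma$ when, for some $j$, the set $\phi_b(J_1\cap\dots\cap J_j)$ is nonempty and lies in the open dyadic interval named by $\sigma$. These sets are nested, so the outputs are comparable. Let $l$ bound the lengths of codes for $E_0$ and $E_1$ in $U$.

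Given $p\in S$, choose $b$ such that $\phi_b(p)$ is not a dyadic rational, and let $Y$ be its binary expansion. Then $E_b$ outputs $Y$ with $\beta_p$-probability at least $\frac34$. For every $\sigma\prec Y$ it follows that
$$\xi(\sigma)=(\beta_p)_U(\sigma)\ge\tfrac34w(p)^l>2^{-d},\qquad\text{where }d:=\lceil l\log(1/w(p))\rceil+1.$$
So $Y$ is a path through the tree $\{\sigma:\xi(\sigma)>2^{-d}\}$. This tree is c.e.\ uniformly in $d$, and each of its prefix-free subsets has fewer than $2^d$ elements.

Enumerate the tree so that every string follows its proper prefixes. Mark $\epsilon$, and mark each string that appears after its sibling. At any time the number of marked strings equals the number of leaves, so fewer than $2^d$ strings are ever marked. From the last marked prefix of $Y$, we compute $Y$ by always passing to the child that appears first. An index of $p$ is therefore computable from $b$, $d$, and the position of this prefix among the marked strings. Hence $K(p)\le2d+O(1)$, with a constant independent of $p$. Since $\log(1/w(p))\ge2$, this gives (3).
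\end{proof}

\begin{cor}\label{cor:coins}
For a computable sequence of distinct reals $p_n\in(0,1)$, the family $\{\beta_{p_n}\}_n$ is substitutable if and only if $\sum_nw(p_n)^k<\infty$ for some $k\in\mathbb N$.
\end{cor}
\begin{proof}
Condition (3) implies convergence by Kraft's inequality. Conversely, if the series converges, the coding theorem gives $K(p_n)\le K(n)+O(1)\le k\log(1/w(p_n))+O(1)$.
\end{proof}

\subsection{Carnap's continuum}\label{subsec:carnap}
For $\alpha>0$, define the measure $\gamma_\alpha$ by
$$\frac{\gamma_\alpha(\sigma1)}{\gamma_\alpha(\sigma)}=\frac{\#_1\sigma+\alpha}{|\sigma|+2\alpha}.$$
Carnap's own parameter is $2\alpha$. The measure $\gamma_\alpha$ is continuous, and it is computable when $\alpha$ is. It is the coin mixture with prior $\mathrm{Beta}(\alpha,\alpha)$, which we write as
$$m_\alpha(dp)=c_\alpha\,x(p)^\alpha\frac{dp}{w(p)},\qquad x(p):=4w(p),$$
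with a normalizing constant $c_\alpha$. In particular, $\gamma_1=\int_0^1\beta_q\,dq$ is Laplace's rule of succession.

\begin{thrm}\label{thrm:carnap}
For a computable sequence $\alpha_1,\alpha_2,\dots$ of distinct positive reals, the following are equivalent.
\begin{enumerate}
\item The family $\{\gamma_{\alpha_n}\}_n$ is substitutable.
\item Some universal machine is invariant on $\{\gamma_{\alpha_n}\}_n$.
\item $\sum_n\alpha_n<\infty$.
\end{enumerate}
\end{thrm}

\subsubsection*{The obstruction}
The necessity of (3) needs no assumption of computability.

\begin{propo}\label{propo:obstruct}
Let $S$ be any set of positive reals. If a universal machine $U$ is invariant on $\{\gamma_\alpha\}_{\alpha\in S}$, then $\sum_{\alpha\in S}\alpha<\infty$.
\end{propo}
\begin{proof}
Let $\xi$ be the common value, and let $\rho$ be a code in $U$ for a machine that copies its input. Then $\xi(\sigma)\ge\gamma_\alpha(\rho\sigma)$ for all $\sigma$ and all $\alpha\in S$.

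We first show that $S$ is bounded. The priors $m_\alpha$ have no atoms, and they concentrate at $\frac12$ as $\alpha\to\infty$. If $S$ is unbounded, we can therefore choose $a_1,a_2,\ldots\in S$ and $\frac14=d_0>d_1>\dots>0$ such that
$$m_{a_j}(I_j)>\tfrac12,\qquad\text{where }I_j:=\{p:d_j<|p-\tfrac12|<d_{j-1}\}.$$
Let $A_{j,n}$ consist of the strings of length $n$ whose frequency of ones lies in $I_j$. By the law of large numbers and Fatou's lemma,
$$\liminf_{n\to\infty}\sum_{\sigma\in A_{j,n}}\xi(\sigma)\ \ge\ \int_{I_j}\beta_p(\rho)\,m_{a_j}(dp)\ \ge\ \tfrac12\,4^{-|\rho|}.$$
For fixed $n$ the sets $A_{j,n}$ are disjoint. Summing over more than $2\cdot4^{|\rho|}$ values of $j$ contradicts $\sum_{|\sigma|=n}\xi(\sigma)\le1$.

So $S\subseteq(0,R]$ for some $R$. Suppose that $\sum_{\alpha\in S}\alpha=\infty$. We argue as in the complex-analytic proof of M\"untz's theorem \cite[Chapter 15]{Rud87}. Fix $\sigma$, and put
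$$\Psi(z):=\int_0^1\big((\beta_p)_U(\sigma)-\xi(\sigma)\big)\,x(p)^z\frac{dp}{w(p)}.$$
For $a=\operatorname{Re}z>0$ we have
$$|\Psi(z)|\le2\int_0^{1/2}(4p)^a\,\frac{2\,dp}p=\frac{4\cdot2^a}a,$$
and $\Psi$ is holomorphic in this half-plane. For real $\alpha>0$ we have $c_\alpha\Psi(\alpha)=(\gamma_\alpha)_U(\sigma)-\xi(\sigma)$, so $\Psi$ vanishes on $S$.

In the disc $|z-R|<R$ we have $|z|^2<2R\operatorname{Re}z$, so $z^2\Psi(z)$ is bounded there. By Blaschke's theorem, the zeros of a bounded holomorphic function on a disc have summable distances to the boundary, unless the function vanishes identically. The distance from $\alpha\in S$ to the boundary is $\alpha$. Hence $\Psi$ vanishes on the disc, and therefore on the half-plane.

Since $\sigma$ was arbitrary, $U$ is invariant on the whole family $\{\gamma_\alpha\}_{\alpha>0}$. The first part of the proof, applied to the set $(0,\infty)$, rules this out.
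\end{proof}

\subsubsection*{A bounded orthogonal system}
For the converse we use the M\"untz--Legendre functions \cite{BEZ94}, in exponential form. Put
$$B_n(z):=\prod_{j<n}\frac{z-\alpha_j}{z+\alpha_j}.$$
Let $\ell_n(t)$, for $t\ge0$, be the linear combination of $e^{-\alpha_1t},\dots,e^{-\alpha_nt}$ whose Laplace transform is
$$\hat\ell_n(z)=\int_0^\infty\ell_n(t)e^{-zt}\,dt=\frac{B_n(z)}{z+\alpha_n}.$$
Its coefficients are computable by partial fractions.

Since $\hat\ell_n(\alpha_j)=0$ for $j<n$, the $\ell_n$ are orthogonal in $L^2(0,\infty)$. The coefficient of $e^{-\alpha_nt}$ in $\ell_n$ is $B_n(-\alpha_n)=1/B_n(\alpha_n)$, so $\|\ell_n\|_2^2=1/(2\alpha_n)$. Expanding $e^{-\alpha_jt}$ in the basis $\ell_1,\dots,\ell_j$ gives
\begin{equation}\label{eq:expand}
e^{-\alpha_jt}=\sum_n2\alpha_n\,\hat\ell_n(\alpha_j)\,\ell_n(t),
\end{equation}
where the terms with $n>j$ vanish.

We need a bound on $\ell_n$ that does not depend on the exponents. Knowing no reference, we give a proof. The use of contour integrals of Blaschke products for such estimates goes back to Newman \cite{New76}.

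\begin{lmm}\label{lmm:bound}
$|\ell_n(t)|\le4$ for all $n$ and all $t\ge0$.
\end{lmm}
\begin{proof}
Let $\psi$ be the combination of $1,e^{-\alpha_1t},\dots,e^{-\alpha_{n-1}t}$ with Laplace transform $B_n(z)/z$. Comparing transforms shows that
$$\ell_n(t)=\psi(t)-\int_0^t\alpha_ne^{-\alpha_n(t-u)}\psi(u)\,du.$$
So it suffices to prove $|\psi(t)|\le2$ for $t>0$.

Fix $t>0$, and let $D(y):=\sum_{j<n}2\alpha_j/(y^2+\alpha_j^2)$. The continuous function $y(t-D(y))$ vanishes at $0$ and tends to $\infty$, so it takes the value $1$ at some $r>0$. It is increasing on $[r,\infty)$, because $D$ is nonincreasing. Let $\Gamma$ be the upward imaginary axis, with the segment from $-ir$ to $ir$ replaced by the right half of the circle $|z|=r$. By the residue theorem and Jordan's lemma,
$$\psi(t)=\frac1{2\pi i}\int_\Gamma e^{zt}B_n(z)\,\frac{dz}z.$$

On the half-circle $z=re^{i\theta}$ we have
$$\left|\frac{z-\alpha_j}{z+\alpha_j}\right|^2=\frac{1-v_j}{1+v_j}\le e^{-2v_j},\qquad\text{where }v_j:=\frac{2\alpha_jr\cos\theta}{r^2+\alpha_j^2}\in[0,1].$$
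Hence $|e^{zt}B_n(z)|\le\exp\big(r(t-D(r))\cos\theta\big)\le e$, and the half-circle contributes at most $e/2$ to $|\psi(t)|$.

On the upper ray $z=iy$ we have $e^{zt}B_n(z)=e^{i\Phi(y)}$, where
$$\Phi(y):=ty+2\sum_{j<n}\arctan(\alpha_j/y),\qquad\Phi'(y)=t-D(y).$$
The function $h(y):=1/(y\Phi'(y))$ decreases from $1$ to $0$ on $[r,\infty)$. Integration by parts gives
$$\left|\int_r^\infty e^{i\Phi(y)}\,\frac{dy}y\right|=\left|\int_r^\infty h\,d(e^{i\Phi})\right|\le h(r)+\int_r^\infty|h'(y)|\,dy=2.$$
The lower ray obeys the same bound, by conjugation. Altogether $|\psi(t)|\le e/2+2/\pi<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:carnap}]
That (1) implies (2) is immediate, and (2) implies (3) by Proposition \ref{propo:obstruct}. Assume now that $\Sigma:=\sum_n\alpha_n$ is finite. It need not be computable.

Put
$$L_n(p):=\ell_n(-\ln x(p)),\qquad g_n(p):=|p-\tfrac12|\,L_n(p).$$
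The function $L_n$ is a linear combination of the powers $x(p)^{\alpha_j}$. So $L_n$ and $g_n$ extend to computable functions on $[0,1]$, uniformly in $n$. By Lemma \ref{lmm:bound}, $|L_n|\le4$ and $|g_n|\le2$. The substitution $t=-\ln x(p)$ covers $(0,\infty)$ twice, with $|dt|=2|p-\frac12|\,dp/w(p)$. Therefore
$$\int g_n\,dm_\alpha=c_\alpha\hat\ell_n(\alpha).$$
Together with \eqref{eq:expand}, this gives for every $\alpha$ in the sequence
\begin{equation}\label{eq:repro}
\sum_n2\alpha_n\Big(\int g_n\,dm_\alpha\Big)L_n(q)=c_\alpha\,x(q)^\alpha.
\end{equation}

Let $\chi(p):=\sup_s\min\{1,s|p-\frac12|\}$ be the indicator function of $p\ne\frac12$, and define
$$\nu^p:=\sum_n2\alpha_n\int_0^1\big(8-g_n(p)L_n(q)\big)\beta_q\,dq+\tfrac14\chi(p)\lambda.$$
Each factor $8-g_n(p)L_n(q)$ lies in $[0,16]$. So the terms of the series are nonnegative, additive, and uniformly computable in $p$, and $\nu^p(\epsilon)\le32\Sigma+\frac14$. Thus $\nu^p$ is a semicomputable family.

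Let $\alpha$ belong to the sequence. The series converges uniformly, so we may integrate it term by term. By \eqref{eq:repro},
\begin{align*}
\int\nu^p\,m_\alpha(dp)&=16\Sigma\,\gamma_1+\tfrac14\lambda-\int_0^1c_\alpha\,x(q)^\alpha\beta_q\,dq\\
&=16\Sigma\,\gamma_1+\tfrac14\lambda-\int w(q)\beta_q\,m_\alpha(dq).
\end{align*}
So with $k=1$, the expression \eqref{eq:crit} equals $16\Sigma\,\gamma_1+\frac14\lambda$ for every prior $m_{\alpha_n}$. It has the same value for the point mass at $\frac12$, because $g_n(\frac12)=\chi(\frac12)=0$ and $w(\frac12)\beta_{1/2}=\frac14\lambda$. Proposition \ref{propo:crit} now gives (1).
\end{proof}

The computability of the sequence cannot be dropped from the theorem. There are only countably many universal machines $U_1,U_2,\dots$. By Proposition \ref{propo:obstruct} we can choose distinct rationals $a_i\in(0,2^{-i})$ with $(\gamma_{a_i})_{U_i}\ne(\gamma_1)_{U_i}$. The parameters $1,a_1,a_2,\dots$ have a finite sum, and no universal machine is invariant on the corresponding measures.

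\subsubsection*{Discussion}
Sterkenburg's theorem shows that the class $\mathcal A$ does not single out the uniform measure. One could reply that a change of measure is merely being undone by a change of machine. Theorem \ref{thrm:finite} answers this for any finite list of rivals to $\lambda$ that are continuous and computable. Each a priori semimeasure has a universal machine on which any of them can stand in for $\lambda$, without altering a single value.

The other two theorems show how far this answer extends. Only finitely many reals have complexity below a given bound. So by Theorem \ref{thrm:coins}, no universal machine is invariant on infinitely many computable coins whose biases stay away from $0$ and $1$. By Proposition \ref{propo:obstruct}, none is invariant on infinitely many of Carnap's methods whose parameters stay away from $0$.

These limits come from universality by adjunction. Without that requirement, von Neumann's rule followed by Levin's construction transforms every coin mixture into any prescribed $\xi\in\mathcal A$. The thresholds thus measure the cost of letting every program read the raw input. We leave open which families are substitutable within larger classes, such as the Markov chains or the mixtures with asymmetric Beta priors.

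\end{document}
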